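# A Critical Period for Periodic Q-Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Periodic Q-learning (PQ-learning) freezes its target estimate for $N$ samples at a time. We ask how long the target must stay frozen before it saves samples over optimally tuned Q-learning. For tabular problems with step sizes shared by all state-action pairs, we find a critical period $N_*$ and determine the sample complexity on both sides of it, up to logarithmic factors. Below $N_*$, every schedule pays the condition number of the sampling distribution, as Q-learning does. Above $N_*$, halving the step size repeatedly within each period removes this factor. On one family of MDPs, Q-learning needs $\tilde\Omega(\varepsilon^{-4})$ samples for every step-size sequence, even with iterate averaging, while PQ-learning needs $\tilde O(\varepsilon^{-2})$.

## 1. Introduction

Deep Q-learning computes its regression targets from a frozen copy of the network (Mnih et al., 2015). Lee and He (2020) isolated this device in a tabular algorithm, PQ-learning, and argued for its usefulness by comparing their upper bound with an earlier one for Q-learning. Sharper analyses of Q-learning have since reversed that comparison. Upper bounds alone cannot settle the matter, since a better step-size sequence might achieve whatever the target does. We therefore optimize the step sizes for each period length and ask which periods help.

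Consider a finite MDP with discount factor $\gamma$, and put $H=1/(1-\gamma)$. The samples $(x,r,s')$ are i.i.d. The pair $x=(s,a)$ has law $d$, the reward $r\in[-1,1]$ may be random, and $s'$ is the next state. Write $V_k(s)=\max_aQ_k(s,a)$.

> **Algorithm 1 (PQ-learning).** Start from $Q_0$ with $\|Q_0\|_\infty\le H$. For $k=0,\dots,T-1$:
> 1. Set $Q=Q_k$.
> 2. For $t=0,\dots,N_k-1$, draw $(x,r,s')$ and set $Q(x)\leftarrow Q(x)+\beta_{k,t}\,(r+\gamma V_k(s')-Q(x))$.
> 3. Set $Q_{k+1}=Q$.

A *schedule* consists of $T$, the periods $N_k$, and step sizes $\beta_{k,t}\in[0,1]$, all fixed before sampling. It uses $n=\sum_kN_k$ samples, and its longest period is $N=\max_kN_k$. Q-learning with an arbitrary step-size sequence is the case $N=1$.

Let $\sigma(x)$ be the least almost-sure bound on the Bellman noise $|r+\gamma V^*(s')-Q^*(x)|$ at $x$. Let $\mathcal C(c,L,\kappa)$ be the class of instances with
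$$c\le d(x)\le L,\qquad \sigma(x)^2\le\kappa\,d(x)\qquad\text{for all }x.$$
Since $n$ samples contain about $nd(x)$ visits to $x$, they determine each Bellman backup of $Q^*$ to within about $\sqrt{\kappa/n}$. One can always take $\kappa=4H^2/c$, but $\kappa$ is much smaller when the rare pairs are nearly deterministic.

Define
$$N_*=H^2\kappa/\varepsilon^2 .$$
Let $n^*(N)$ be the least number of samples with which a schedule of periods at most $N$ guarantees $\mathbb E\|Q_T-Q^*\|_\infty\le\varepsilon$ on the class, from every $Q_0$. Under condition (A) of Section 3 and for small $\varepsilon$, our main result is
$$
n^*(N)=\begin{cases}
\tilde\Theta\left(\dfrac Hc+\dfrac Lc\cdot\dfrac{H^3\kappa}{\varepsilon^2}\right),&N\ll N_*,\\[3mm]
\tilde\Theta\left(\dfrac Hc+\dfrac{H^3\kappa}{\varepsilon^2}\right),&N\gg N_*.
\end{cases}\tag{1}
$$
The symbols $\ll$ and $\gg$ require only a squared logarithmic margin. Thus lengthening the period gains essentially nothing until it approaches $N_*$, and then the whole factor $L/c$ disappears. For $\gamma=1/2$, $L=1/16$, $\kappa=1$ and $c=\varepsilon^2$, the complexity falls from $\tilde\Theta(\varepsilon^{-4})$ to $\tilde\Theta(\varepsilon^{-2})$.

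The cause is a conflict between pairs. Rare pairs need large steps. Large steps make the frequent noisy entries fluctuate, the maximum turns these fluctuations into a bias, and the rare pairs copy the bias. With a frozen target, the large steps can come first and the noise can be averaged out before any entry reads it. This averaging takes about $N_*$ samples.

*Table 1. Samples needed for sup-norm error $\varepsilon\le1$, up to logarithmic factors.*

| Algorithm | Samples | Type |
|---|---|---|
| PQ-learning (Lee and He, 2020) | $\lvert\mathcal S\rvert\lvert\mathcal A\rvert LH^5/(c^3\varepsilon^2)$ | upper bound |
| PQ-learning, shared steps (Weissmann et al., 2026; Wille et al., 2026) | $H^5/(c^2\varepsilon^2)$ | upper bound |
| Q-learning (Li et al., 2024) | $H^4/(c\varepsilon^2)$ | upper bound |
| **Best schedule with $N\ll N_*$**, including Q-learning | $H/c+(L/c)H^3\kappa/\varepsilon^2$ | tight under (A) |
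| **PQ-learning with halving** | $H/c+\min\{\kappa,H/c\}\,H^3/\varepsilon^2$ | upper bound, tight under (A) |

**Related works.** Li, Xu and Yu (2022) refined the analysis of Lee and He and matched the Q-learning rate by replacing random sampling with ordered sweeps. Weissmann et al. (2026) optimized an upper bound over the periods and saved a logarithmic factor. Wille et al. (2026) extended this to Markovian data and pair-dependent steps, and gave lower bounds for the inner loop. They note that no known analysis of PQ-learning improves on Q-learning in all parameters. We know of no earlier polynomial separation in favor of the target in this tabular setting, nor of a threshold in the period.

Several ingredients come from earlier work.

- Ge et al. (2019) showed that geometric step decay serves all eigenvalues of a least-squares problem at once. Proposition 2 applies their idea.
- Restarting the steps at each target update is already part of the algorithm of Lee and He.
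- Proposition 1 adapts the comparison argument of Wainwright (2019), in the envelope form of Peng (2026).
- Overestimation was studied by Thrun and Schwartz (1993) and van Hasselt (2010). Li et al. (2024) used it to prove lower bounds for Q-learning with standard step sizes.

The main new ingredient is Proposition 4, a lower bound for arbitrary step sizes and periods.

## 2. Schedules for Periodic Q-Learning

Let $\mathbf T$ be the Bellman optimality operator, and let $(x_t,r_t,s_t')$ be the samples of period $k$. Define
$$w_{k,t}(x)=\beta_{k,t}\mathbf 1_{x_t=x}\prod_{i>t}(1-\beta_{k,i}\mathbf 1_{x_i=x}),\qquad A_k(x)=\sum_tw_{k,t}(x)=1-\prod_t(1-\beta_{k,t}\mathbf 1_{x_t=x}).$$
Unrolling the inner loop gives
$$Q_{k+1}(x)=(1-A_k(x))Q_k(x)+\sum_tw_{k,t}(x)\,(r_t+\gamma V_k(s_t')).\tag{2}$$
With $\alpha_k(p)=1-\prod_t(1-p\beta_{k,t})$, independence yields
$$\mathbb E[Q_{k+1}(x)\mid Q_k]=(1-\alpha_k(d(x)))\,Q_k(x)+\alpha_k(d(x))\,\mathbf TQ_k(x).\tag{3}$$

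Put $\tau_k=\sum_t\beta_{k,t}$, and call $\theta_k=\min\{1,c\tau_k\}$ the *mass* of period $k$. It measures the fraction of a Bellman backup that the rarest pairs receive. For $c\le p\le1$,
$$\theta_k/2\le\alpha_k(p)\le\min\{1,\,p\theta_k/c\},\qquad 1-\alpha_k(p)\le e^{-p\tau_k}.\tag{4}$$

We name two kinds of schedule.

- The **halving schedule** with run length $M$ divides each period into $B=1+\lceil\log_2M\rceil$ runs of $M$ samples. Run $i=0,\dots,B-1$ uses the step $2^{-i}$.
- A schedule is **classical** if its steps never increase during the whole execution, or if it has a constant period and $\beta_{k,t}=(2/c)/(\lambda+t)$ for some $\lambda\ge2/c$. The second case includes the rule of Lee and He.

Below, $C$ and the symbols $\lesssim,\gtrsim$ involve only universal constants, and $\Lambda=\ln(3H/(c\varepsilon))$. The notations $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $\Lambda$.

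## 3. Main Results

The upper bounds rest on one estimate for each loop. For a fixed table $U$, let $\xi^U_t=r_t+\gamma\max_aU(s_t',a)-\mathbf TU(x_t)$, and define the accumulated noise by
$$W_0^U=0,\qquad W^U_{k+1}(x)=(1-A_k(x))W_k^U(x)+\sum_tw_{k,t}(x)\xi_t^U .$$
A *sweep* is an interval of periods over which $\prod_k(1-A_k(x))\le1/2$ for every $x$.

**Proposition 1 (Outer loop).** *Let $\rho\ge0$ be a table, and let $Q^\pm$ solve $Q^\pm=\mathbf TQ^\pm\pm\rho$. Suppose that $|W_k^{Q^\pm}|\le\rho$ entrywise for all $k\le T$, and that the execution contains $q$ disjoint sweeps. Then*
$$Q^--2He^{-q/(2H)}\le Q_T\le Q^++2He^{-q/(2H)}.$$

**Proposition 2 (Inner loop).** *Use the halving schedule, and let $d(x)M\ge8\iota$ for some $\iota\ge1$. In any given period, with probability at least $1-Be^{-\iota}$,*
$$A_k(x)=1\quad\text{and}\quad\max_tw_{k,t}(x)\le\frac2{d(x)M}.$$

So each pair averages a number of samples proportional to its own frequency, although all pairs share the same steps.

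**Theorem 3 (Upper bounds).** *Let $0<\varepsilon\le1$. Each of the following attains $\mathbb E\|Q_T-Q^*\|_\infty\le\varepsilon$ on $\mathcal C(c,L,\kappa)$, from every $Q_0$.*

1. *A halving schedule with $N\le1+C\Lambda^2N_\circ$ and $n\lesssim\Lambda^3H(1/c+N_\circ)$, where $N_\circ=\min\{N_*,\,H^3/(c\varepsilon^2)\}$.*
2. *Q-learning with a constant step and $n\lesssim\Lambda^3H(1+LN_*)/c$.*

For the lower bounds we assume
$$\gamma\ge1/2,\qquad 2c\le L\le1/16,\qquad0<\kappa\le1/L.\tag{A}$$
Set $J=1+\lfloor\log_2(L/c)\rfloor$ and $p_j=2^jc$ for $0\le j<J$, so that $L/2<p_{J-1}\le L$. Set $\delta=e^{-20}/2$. For $\Delta\in[0,H]$, define the two-action instance $\mathcal M_\Delta$ as follows.

| State | Action | Reward | Next state | $d$ per pair |
|---|---|---|---|---|
| $u_j$ | both | $\pm\sqrt{\kappa p_j}$, fair sign | $u_j$ | $p_j$ |
| $z$ | both | $0$ | $z$ with probability $\gamma$, otherwise a uniform $u_j$ | $c$ |
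| $y$ | 1 | $0$ | $z$ | $c$ |
| $y$ | 2 | $\Delta/H$ | $v$ | $c$ |
| $v$ | both | $\Delta/H$ | $v$ | $c$ |
| $f$ | 1 | $-\delta/H$ | $f$ | $c$ |
| $f$ | 2 | $0$ | a fixed filler state | $c$ |

The unassigned probability is $\mu\ge1-7L\ge2L$. Spread it evenly over the pairs of $\lceil\mu/(2L)\rceil$ absorbing filler states with reward zero. Each such pair receives between $L/2$ and $L$.

We have $V^*=\Delta$ at $y$ and $v$, and $V^*=0$ elsewhere. The Bellman noise vanishes outside the states $u_j$, so $\mathcal M_\Delta\in\mathcal C(c,L,\kappa)$. Initialize $Q_0(f,1)=1$ and all other entries at zero.

**Proposition 4 (Bias of an arbitrary schedule).** *Assume (A). On $\mathcal M_\Delta$, every schedule has $Q_T(f,1)\ge Q^*(f,1)$ and $\mathbb EQ_T(y,1)\ge Q^*(y,1)=0$. Moreover, at least one of the following holds:*

*(a) $\mathbb P(Q_T(f,1)\ge\delta)\ge1/2$;*

*(b) $n\ge5H/c$, and*
$$\mathbb EQ_T(y,1)\gtrsim\frac HJ\sqrt{\frac\kappa\ell},\qquad\text{where }\ \ell=\min\Big\{\frac nH,\ N+\frac{cn}{LH}\Big\}.$$
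*For a classical schedule, the same alternative holds with $\ell=cn/(LH)$.*

**Theorem 5 (Critical period).** *Assume (A) and $\varepsilon\le\delta/8$. Suppose that a schedule, possibly tuned to $\mathcal M_0$, attains $\mathbb E\|Q_T-Q^*\|_\infty\le\varepsilon$ on $\mathcal M_0$. Then:*

1. *$n\gtrsim H/c+HN_*/J^2$.*
2. *If $N\le N_*/(CJ^2)$, then $n\gtrsim(L/c)\,HN_*/J^2$.*
3. *If the schedule is classical, the bound in part 2 holds for every $N$.*

*Parts 1 and 2 also hold when the output is any fixed convex combination of the online iterates. Consequently, the first line of (1) holds for $1\le N\le N_*/(C\Lambda^2)$, and the second holds for $N\ge1+C\Lambda^2N_*$.*

Both the freeze and the restart are therefore necessary. Part 2 rules out restarts with short periods, and part 3 rules out long periods without restarts.

The threshold persists when only the greedy policy $\pi_T$ of $Q_T$ is evaluated.

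**Theorem 6 (Critical period for policies).** *Fix $\gamma$, and assume (A) and $\varepsilon\le\delta/8$. Then (1) also holds for the criterion $\mathbb E\|V^{\pi_T}-V^*\|_\infty\le\varepsilon$, with constants depending on $\gamma$. The two ranges are $1\le N\le N_*/(C\Lambda^4)$ and $N\ge1+CH^2\Lambda^2N_*$.*

## 4. Technical Proofs

This section proves the three propositions. The appendix proves two lemmas and derives the theorems.

### 4.1 Proof of Proposition 1

Let $\Gamma_k=Q_k-\mathbf TQ^+-W_k^{Q^+}$ and $F_k=\max\{0,\max_x\Gamma_k(x)\}$. Since $W_k^{Q^+}\le\rho$, we have $Q_k-Q^+\le\Gamma_k$. By (2),
$$\Gamma_{k+1}(x)=(1-A_k(x))\Gamma_k(x)+\gamma\sum_tw_{k,t}(x)\big(V_k(s_t')-\max_aQ^+(s_t',a)\big)\le(1-A_k(x))\Gamma_k(x)+\gamma A_k(x)F_k.$$
Hence $F_k$ is nonincreasing. If a sweep starts with value $F$, then at its end
$$\Gamma(x)\le\gamma F+\tfrac12(1-\gamma)F=\big(1-\tfrac1{2H}\big)F .$$
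Also $F_0\le2H$, because $\mathbf TQ^+\ge Q^*$. This proves the upper bound. The same argument applied to $\mathbf TQ^-+W_k^{Q^-}-Q_k$ proves the lower bound. ∎

### 4.2 Proof of Proposition 2

Put $m=d(x)M/2$. By the Chernoff bound, a run has fewer than $m$ visits to $x$ with probability at most $e^{-d(x)M/8}\le e^{-\iota}$. Suppose that every run has at least $m$ visits.

Run $0$ has step $1$, so $A_k(x)=1$. A visit in run $i<B-1$ is followed by at least $m$ visits with step $2^{-i-1}$. Its weight is therefore at most
$$2^{-i}\exp(-2^{-i-1}m)\le2/(em)\le1/m.$$
A visit in the last run has weight at most $2^{-(B-1)}\le1/M\le1/m$. ∎

### 4.3 Proof of Proposition 4

We use $H\ge2$, and $1-t\ge e^{-2t}$ for $0\le t\le3/4$. Define
$$g_k^j=\mathbb EV_k(u_j),\qquad D_k^j=\tfrac12\mathbb E|Q_k(u_j,1)-Q_k(u_j,2)|.$$
An interval of periods $\{i,\dots,b-1\}$ has *end* $b$. Call it *$(j,\ell)$-noisy* if it has a final string of at most $\ell$ samples whose steps sum to at least $1/p_j$. Such an interval separates the two tied actions at $u_j$, and the resulting overestimation decays slowly.

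**Lemma 7 (Separation of tied actions).** *We have $D^j_{k+1}\ge(1-\alpha_k(p_j))D_k^j$ for all $k$. If $b$ is the end of a $(j,\ell)$-noisy interval, then $D_b^j\ge\frac16\sqrt{\kappa/\ell}$.*

**Lemma 8 (Accumulated overestimation).** *Let $b_1,b_2,\dots$ be the ends of disjoint $(j,\ell)$-noisy intervals. Then, for every $k$,*
$$g_k^j\ge\frac1{12}\sqrt{\frac\kappa\ell}\sum_{i:\,b_i\le k}\ \prod_{l=b_i}^{k-1}\Big(1-\frac{\alpha_l(p_j)}H\Big).$$
*In particular, $g_k^j\ge0$.*

Let $\phi_k=\mathbb EQ_k(z,1)$. By (3),
$$\phi_{k+1}\ge\big(1-(1-\gamma^2)\alpha_k(c)\big)\phi_k+\frac{\gamma\alpha_k(c)}{HJ}\sum_jg_k^j,\tag{5}$$
$$\mathbb EQ_{k+1}(y,1)\ge(1-\alpha_k(c))\,\mathbb EQ_k(y,1)+\gamma\alpha_k(c)\phi_k.\tag{6}$$
So $\phi_k\ge0$ and $\mathbb EQ_k(y,1)\ge0$. Since $Q_k(f,2)=0$ throughout, we also have $Q_k(f,1)\ge-\delta/H=Q^*(f,1)$. This proves the first assertion.

Let $R_k=\sum_{l\ge k}\theta_l$ be the remaining mass. Note that $R_0\le cn$.

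**Step 1: small total mass.** Suppose $R_0<5H$. By (4) and Markov's inequality, $\sum_kA_k(f,1)\le10H$ with probability at least $1/2$. By (2),
$$Q_{k+1}(f,1)+\delta\ge\big(1-A_k(f,1)/H\big)\big(Q_k(f,1)+\delta\big).$$
On that event $Q_T(f,1)+\delta\ge e^{-20}=2\delta$, so (a) holds. From now on assume $R_0\ge5H$, which gives $n\ge5H/c$.

**Step 2: the rare states collect the bias.** Let $k_0$ be the last index with $R_{k_0}\ge5H$, and let $k_1$ be the first with $R_{k_1}\le H$. Since $\theta_k\le1$, we have $R_{k_0}\le6H$ and $R_{k_1}\ge1$. Put
$$\Sigma=\sum_j\sum_{k=k_0}^{k_1-1}\theta_kg_k^j.$$
The coefficient of $\phi_k$ in (5) is at least $e^{-4\theta_k/H}$, because $1-\gamma^2\le\min\{3/4,2/H\}$. Thus $\phi_k\ge\gamma e^{-24}\Sigma/(2HJ)$ for all $k\ge k_1$. Since $\prod_{k\ge k_1}(1-\alpha_k(c))\le e^{-1/2}$, (6) gives
$$\mathbb EQ_T(y,1)\gtrsim\Sigma/(HJ).\tag{7}$$
It remains to prove $\Sigma\gtrsim H^2\sqrt{\kappa/\ell}$.

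**Step 3: blocks.** Fix a level $\hat\jmath$ and write $\hat p=p_{\hat\jmath}$. Starting at $k_0$, group consecutive periods into blocks, closing a block as soon as its total mass $\vartheta$ reaches $c/\hat p$. Each closed block has $\vartheta<2$, and its steps sum to at least $1/\hat p$.

Keep the blocks whose end $b$ satisfies $R_b\ge2H$. The last kept end has $R_b<2H+2\le3H$, so the kept blocks have total mass at least $2H$.

For a kept end $b$ we have $R_b-R_{k_1}\ge H$. For any level $j$, (4) and a telescoping sum give
$$\sum_{k=b}^{k_1-1}\theta_k\prod_{l=b}^{k-1}\Big(1-\frac{\alpha_l(p_j)}H\Big)\ge\frac{cH}{p_j}\Big[1-\prod_{l=b}^{k_1-1}\Big(1-\frac{\alpha_l(p_j)}H\Big)\Big]\ge\frac{cH}{p_j}(1-e^{-1/2})\ge\frac{cH}{3p_j}.\tag{8}$$

**Step 4: assigning a level to each block.** Call a kept block *light* if $\vartheta\le2c/\hat p$, and *heavy* otherwise. Discard the light blocks with more than $\ell_0=2cn/(\hat pH)$ samples. There are at most $n/\ell_0$ of them, so their total mass is at most $H$. Blocks of total mass at least $H$ remain.

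- A remaining light block is $(\hat\jmath,\ell_0)$-noisy, and $c/\hat p\ge\vartheta/2$.
- In a heavy block, the last period $k$ has $\theta_k>\vartheta-c/\hat p>\vartheta/2>c/\hat p$. Hence $c\le c/\theta_k<\hat p$, and some level $j$ satisfies $c/\theta_k\le p_j<2c/\theta_k$. Then $p_j\tau_k\ge1$, so this single period is $(j,N)$-noisy. Also $c/p_j>\theta_k/2>\vartheta/4$.

Each remaining block thus contains a $(j,\ell')$-noisy interval with the same end, for a level with $c/p_j\ge\vartheta/4$. Here $\ell'=N+\ell_0$, or $\ell'=\ell_0$ if no block is heavy. Applying Lemma 8 at each level and then (8),
$$\Sigma\ge\frac1{12}\sqrt{\frac\kappa{\ell'}}\sum_{\text{remaining blocks}}\frac{H\vartheta}{12}\ge\frac{H^2}{144}\sqrt{\frac\kappa{\ell'}}.$$
The choice $\hat p=p_{J-1}$ gives $\ell'\le N+4cn/(LH)$. The choice $\hat p=c$ makes every block light and gives $\ell'=2n/H$. With (7), these two choices prove (b).

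**Step 5: classical schedules.** Take $\hat p=p_{J-1}$ and use all the kept blocks. We first show that every step in a kept block is at least $\underline\beta=2H/(cn)$.

If the steps never increase, this holds because the at most $n$ steps after a kept end sum to at least $2H/c$. For the rule $(2/c)/(\lambda+t)$, the smallest step satisfies $\beta_{\min}\ge1/(c\max\{\lambda,N\})$. Hence $\theta_k\le\min\{1,2N/\lambda\}\le2Nc\beta_{\min}$. Summing over $k$ gives $5H\le2nc\beta_{\min}$, as needed.

It follows that every kept block is $(J-1,\ell')$-noisy with $\ell'=\lceil1/(\hat p\underline\beta)\rceil\le2cn/(LH)$. By (4), each block also has $\sum_k\alpha_k(\hat p)\le2$: its last period contributes at most $1$, and the others together contribute less than $1$.

Let $m=\lceil H/4\rceil\le H/2$, and let $k$ lie in a kept block after the first $m$. Applying Lemma 8 to the $m$ preceding blocks gives
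$$g_k^{J-1}\ge\frac m{12}e^{-4m/H}\sqrt{\kappa/\ell'}\gtrsim H\sqrt{\kappa/\ell'}.$$
These periods $k$ have total mass at least $2H-2m\ge H$. Thus $\Sigma\gtrsim H^2\sqrt{\kappa/\ell'}$, and (7) completes the proof. ∎

## 5. Discussions

A frozen target can give a quadratic saving in a tabular problem, where divergence is not a concern. Combined with restarted step decay, it does the work of a preconditioner. Indeed, Q-learning with pair-dependent steps of order $1/(d(x)N_*)$ also attains the second line of (1); see Appendix B.1. PQ-learning attains it with one scalar step sequence and no visit counts.

The lower bounds concern shared steps in $[0,1]$ that are fixed in advance, and the hard instance uses random rewards. The saving requires nonuniform sampling. We claim no improvement on the worst-case rate $H^4/(c\varepsilon^2)$ of Q-learning over all MDPs, which Theorem 3 matches up to logarithms. The constants are not optimized. The exact width of the critical window and the horizon dependence in Theorem 6 remain open.

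## Appendix A. Proofs of Technical Lemmas

Fix $j$ and drop it from the notation. Write $p=p_j$, $\sigma=\sqrt{\kappa p}$ and $\alpha_k=\alpha_k(p)$. Let $X,Y$ be the two entries at $u_j$, and let $Z=X-Y$.

### A.1 Proof of Lemma 7

The two actions have the same Bellman backup. So (3) gives $\mathbb E[Z_{k+1}\mid Q_k]=(1-\alpha_k)Z_k$, and Jensen's inequality proves the first claim.

For the second claim, index all samples before period $b$ by $t$. Let $I_t$ indicate a visit to $u_j$, so that $\mathbb EI_t=2p$. At a visit, let $\chi_t=1$ for the first action and $\chi_t=-1$ for the second. Write the reward as $\sigma\chi_t\omega_t$. Given the visit times, all the $\chi_t$ and $\omega_t$ are independent fair signs. If $\bar V$ is the current target value of $u_j$, a visit makes the update
$$Z\leftarrow\Big(1-\frac{\beta_t}2\Big)Z+\beta_t\sigma\omega_t+\beta_t\chi_t\Big(\gamma\bar V-\frac{X+Y}2\Big).$$

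Let $\mathcal G$ be generated by the visit times and all the $\omega_t$. The last bracket is a function of $\mathcal G$ and the earlier $\chi_i$. The last term therefore has mean zero given $\mathcal G$. Since $Z_0=0$,
$$\tfrac12\mathbb E[Z_b\mid\mathcal G]=\sigma\sum_t\tilde w_t\omega_t,\qquad\tilde w_t=\frac{\beta_tI_t}2\prod_{i>t}\Big(1-\frac{\beta_iI_i}2\Big).$$
Khintchine's inequality states that $\mathbb E|\sum a_t\omega_t|\ge(\frac12\sum a_t^2)^{1/2}$ for fixed real $a_t$ (Szarek, 1976). Together with Jensen's inequality, it gives $D_b\ge2^{-1/2}\sigma\,\mathbb E(\sum_t\tilde w_t^2)^{1/2}$.

Now restrict to the final string in the definition of a noisy interval. Let $S\le1$ be the sum of $\tilde w_t$ over this string, and let $K$ be its number of visits to $u_j$. Then
$$\mathbb ES=1-\prod_{t\in\text{string}}(1-p\beta_t)\ge\tfrac12,\qquad\mathbb EK\le2p\ell.$$
By Cauchy–Schwarz, $(\sum\tilde w_t^2)^{1/2}\ge S/\sqrt K$, with $0/0=0$. By Hölder's inequality,
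$$\mathbb ES\le\big(\mathbb E[S/\sqrt K]\big)^{2/3}\big(\mathbb E[SK]\big)^{1/3}.$$
Since $\mathbb E[SK]\le\mathbb EK$, we conclude that
$$D_b\ge\frac\sigma{\sqrt2}\cdot\frac{2^{-3/2}}{\sqrt{2p\ell}}=2^{-5/2}\sqrt{\kappa/\ell}\ge\tfrac16\sqrt{\kappa/\ell}.\qquad∎$$

### A.2 Proof of Lemma 8

Let $m_k=\frac12\mathbb E(X_k+Y_k)$. Then $g_k=m_k+D_k$, and (3) gives
$$m_{k+1}=(1-\alpha_k/H)m_k+\gamma\alpha_kD_k,\qquad m_0=0.\tag{9}$$
Put $h=\frac16\sqrt{\kappa/\ell}$ and $\underline D_0=0$. Set $\underline D_{k+1}=h$ if $k+1$ is one of the ends $b_i$, and $\underline D_{k+1}=(1-\alpha_k)\underline D_k$ otherwise. Lemma 7 gives $\underline D_k\le\min\{D_k,h\}$.

Let $\underline m$ solve (9) with $\underline D$ in place of $D$. The coefficients are nonnegative, so $\underline g=\underline m+\underline D\le g$. Direct substitution shows that
$$\underline g_{k+1}=(1-\alpha_k/H)\,\underline g_k+\big[\underline D_{k+1}-(1-\alpha_k)\underline D_k\big].$$
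The bracket vanishes unless $k+1$ is the end of one of the intervals $I$. In that case, since the intervals are disjoint, (4) bounds it below by
$$h-h\prod_{l\in I}(1-\alpha_l)\ge(1-e^{-1})h\ge h/2.$$
Unrolling the recursion proves the lemma. ∎

## Appendix B. Proofs of the Theorems

### B.1 Proof of Theorem 3

We may assume $\kappa\le4H^2/c$. Let $\iota$ be a sufficiently large constant multiple of $\Lambda$, and let $q=\lceil2H\ln(6H/\varepsilon)\rceil$. In each case we choose $\rho$ with $\|Q^\pm-Q^*\|_\infty\le\varepsilon/3$ and run $q$ groups of periods, each of which is a sweep with high probability. When the hypotheses of Proposition 1 hold, the error is at most $2\varepsilon/3$.

Given the sequence of sampled pairs, $W_k^U(x)$ is a weighted sum of independent centered variables. Its weights are nonnegative and sum to at most one. If they are all at most $\eta$, Hoeffding's inequality gives
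$$|W_k^{Q^*}(x)|\le\sigma(x)\sqrt{2\eta\iota}\quad\text{with probability at least }1-2e^{-\iota}.\tag{10}$$

**Halving, when $N_\circ=N_*$.** Take $\rho\equiv\varepsilon/(3H)$. Then $Q^\pm=Q^*\pm\varepsilon/3$ and $W^{Q^\pm}=W^{Q^*}$. Let $M=\max\{1,\lceil72\iota N_*\rceil\}$.

- If $d(x)M<8\iota$, then surely $|W_k^{Q^*}(x)|\le\sigma(x)\le\sqrt{8\kappa\iota/M}\le\rho$.
- Otherwise, Proposition 2 and (10) give $|W_k^{Q^*}(x)|\le\sqrt{4\kappa\iota/M}\le\rho$, except with probability $(B+2)e^{-\iota}$. Here $A_{k-1}(x)=1$ erases all earlier weights.

**Halving, when $N_\circ=H^3/(c\varepsilon^2)$.** Let $\nu(x)$ be the standard deviation of $\xi^{Q^*}$ at $x$. Let $P^\pi$ be the transition matrix on pairs under a policy $\pi$. We use a total-variance bound that holds for every $\pi$, as in Peng (2026).

The table $\psi=H-Q^*$ lies in $[0,2H]$ and satisfies $\psi(x)=\mathbb E[1-r+\gamma\min_a\psi(s',a)\mid x]$. Expanding the variance gives $\nu^2\le8H+\gamma P^\pi\psi^2-\psi^2$. Hence $(I-\gamma P^\pi)^{-1}\nu^2\le8H^2$, and Cauchy–Schwarz gives $(I-\gamma P^\pi)^{-1}\nu\le3H^{3/2}$.

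Take $\rho=\varepsilon(\nu+3\sqrt H)/(18H^{3/2})$. The tables $Q^\pm$ are the optimal Q-functions for the rewards $r\pm\rho$, so
$$\|Q^\pm-Q^*\|_\infty\le\max_\pi\|(I-\gamma P^\pi)^{-1}\rho\|_\infty\le\varepsilon/3.$$
Thus $\xi^{Q^\pm}$ has standard deviation at most $\nu+1$ and magnitude at most $3H$. Let $M=\lceil C\iota N_\circ\rceil$ and $\eta=2/(cM)$. For large $C$, Proposition 2 applies to every pair, and Bernstein's inequality gives
$$|W_k^{Q^\pm}(x)|\le(\nu(x)+1)\sqrt{2\eta\iota}+2H\eta\iota\le\rho(x),$$
except with probability $(B+4)e^{-\iota}$.

**Sweeps for halving.** A group of $\lceil\iota/(cM)\rceil$ periods contains at least $\iota/c$ samples with step $1$. A given pair is missed by all of them with probability at most $e^{-\iota}$. If no pair is missed, the group is a sweep. Since $B\lesssim\Lambda$, we obtain $N=BM\le1+C\Lambda^2N_\circ$ and
$$n\le qB(M+\iota/c)\lesssim\Lambda^3H(N_\circ+1/c).$$

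**Q-learning.** Take $\rho\equiv\varepsilon/(3H)$ and $\beta=\min\{1,1/(18\iota LN_*)\}$. All weights are at most $\beta$, and $\sigma(x)^2\le\kappa L$. So (10) bounds the noise by $\rho$.

A group of $\lceil8\iota/(c\beta)\rceil$ samples visits a given pair at least $1/\beta$ times, except with probability $e^{-\iota}$. If this holds for all pairs, the group is a sweep. Hence $n\lesssim\Lambda^3H(1+LN_*)/c$.

The same argument with $\beta(x)=\min\{1,1/(18\iota d(x)N_*)\}$ and groups of $\lceil8\iota/\min_xd(x)\beta(x)\rceil$ samples proves the statement on pair-dependent steps in Section 5.

**Union bound.** There are at most $1/c$ pairs. In every case the total failure probability is therefore at most $T(B+5)e^{-\iota}/c$, with $B=0$ for Q-learning. Both $T$ and $B$ are bounded by polynomials in $\iota$ and $H/(c\varepsilon)$. By the choice of $\iota$, the failure probability is at most $\varepsilon/(6H)$. The error never exceeds $2H$, so its expectation is at most $\varepsilon$. ∎

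### B.2 Proof of Theorem 5

By Proposition 4, the biases at $(f,1)$ and $(y,1)$ are nonnegative. The accuracy assumption bounds their sum by $2\varepsilon$. Alternative (a) would make this sum at least $\delta/2>2\varepsilon$. So (b) holds, which gives $n\ge5H/c$ and $\ell\gtrsim N_*/J^2$. That is,
$$\frac nH\gtrsim\frac{N_*}{J^2}\qquad\text{and}\qquad N+\frac{cn}{LH}\gtrsim\frac{N_*}{J^2}.$$
These inequalities prove parts 1 and 2. For a classical schedule the term $N$ is absent, which proves part 3.

Now let the output be a fixed convex combination of online iterates. The sum of the two biases is linear in the output, so it is at most $2\varepsilon$ for some online iterate. That iterate is the output of a truncated schedule, whose sample count and longest period are at most $n$ and $N$. The displayed inequalities and $n\ge5H/c$ follow as before.

Finally, $J\lesssim\Lambda$, so Theorem 3 supplies the matching upper bounds in (1). ∎

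### B.3 Proof of Theorem 6

For the upper bounds, apply Theorem 3 with accuracy $\varepsilon/(2H)$ and use $\|V^{\pi_T}-V^*\|_\infty\le2H\|Q_T-Q^*\|_\infty$ (Singh and Yee, 1994).

For the lower bounds, suppose that a schedule has expected policy loss at most $\varepsilon$ on every $\mathcal M_\Delta$. Recall that $Q_T(f,2)=0$. Under alternative (a), with probability at least $1/2$ the greedy policy stays at $f$ forever and loses $\delta$. This contradicts $\varepsilon\le\delta/8$, so (b) holds.

The law of $U=Q_T(y,1)\le H$ does not depend on $\Delta$, and $Q_T(y,2)\le\Delta$ surely. On the event $U>\Delta$, the greedy policy takes action 1 at $y$ and loses $\Delta$. Thus $\mathbb P(U>\Delta)\le\varepsilon/\Delta$ for all $\Delta\in(0,H]$, and
$$\mathbb EU\le\int_0^H\mathbb P(U>\Delta)\,d\Delta\le\varepsilon\big(1+\ln(H/\varepsilon)\big)\le\varepsilon\Lambda.$$
Comparing with (b) gives $\ell\gtrsim N_*/\Lambda^4$. Both lower bounds in (1) now follow as in Appendix B.2. ∎
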